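# The Price of the Override: Optimal Convergence Constants for D2D-Assisted Federated Learning with Cluster Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two timescale hybrid federated learning (TT-HF), devices mix their models over device-to-device (D2D) links, a server samples one device per cluster, and its broadcast overrides every local model. The error is known to be at most $\nu/t$. We determine how small $\nu$, averaged over logarithmic time, can be for any protocol with this architecture. On every network and for every D2D budget, the best constant equals that of centralized SGD times the value of an explicit convex program. TT-HF itself comes arbitrarily close to it once its step sizes and consensus schedule are retuned. Rare bursts of consensus can be exponentially better than evenly spread rounds. We then let $b$ bits per model parameter survive each broadcast. For clusters of size $s$, an average of $\Gamma$ D2D rounds per aggregation, and $n=\min\{s,1/\Gamma\}\to\infty$, the optimal factor over centralized SGD is $(1+o(1))\max\{1,\log_2 n/(2b)\}$ on every connected topology. The lower bound rests on a sharp inequality for summing Gaussian vectors in limited memory.

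## I. Introduction

Federated learning trains a model on data that remain at edge devices. Lin et al. [1], [2] replaced its star topology with a hybrid one. Their algorithm, TT-HF, repeats three steps: (i) *local updates* by stochastic gradient descent (SGD); (ii) *D2D consensus* inside clusters; and (iii) *global aggregation*, in which the server averages one sampled model per cluster and overrides all local models. They bound the error by $\nu/(t+\alpha)$. Their $\nu$ is at least $2\beta\sigma^2/\mu^2$, and it grows with the aggregation period, the gradient diversity and the consensus error.

The order $1/t$ cannot be improved, and it can be reached with no D2D communication at all. The value of D2D links therefore lies in the constant. The override limits this value, because it erases every gradient that has not reached a sampled device. We ask (i) what the best constant is for a given D2D budget, and (ii) how much device state must survive the broadcast to recover the centralized constant.

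**Related Work:** Later analyses of hybrid learning give upper bounds for specific algorithms [3], [4], and [4] compares overriding all devices with overriding only the sampled ones. For decentralized gradient descent, [5] minimizes an upper bound by spreading a consensus budget evenly. Lower bounds for parallel and decentralized stochastic optimization are known up to constant or logarithmic factors [6], [7]. Exact asymptotic variances are known for local SGD on a star [8]. These results do not give the optimal constant under the override. Ours combines classical tools: inverse-probability weighting [9], the van Trees inequality [10] and the telescoping argument of [11].

For memory, the closest work is by Braverman, Garg and Woodruff [12]. They show that computing the majority of $n$ random bits with large constant advantage takes $\Omega(\log n)$ bits, and they prove direct-sum versions. We borrow their idea of adding up what each memory state knows about each earlier input. Yang, Grover and Kar [13] bound the rates needed to sum Gaussian vectors along a tree, tightly when the distortion tends to zero. Fisher information bounds for a single quantized message appear in [14]. We need a bound for every retained fraction of the variance, with the exact leading constant, and we know of no earlier one.

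**Summary of Contributions:** We define a protocol class with unrestricted computation and message sizes (Sec. II). We find its optimal constant on every network under a complete override, and show that a retuned TT-HF approaches it (Theorem 1). We find the leading-order constant with device memory and rare consensus (Theorem 2), and its order on tori with frequent consensus (Theorem 3). Sec. IV evaluates the gain from aperiodic consensus.

## II. System Model and Learning Architecture

### A. Edge Network Model

As in [1], $I$ devices form clusters $\mathcal S_1,\dots,\mathcal S_N$ with sizes $s_c\ge2$ and weights $\varrho_c=s_c/I$. The D2D links of cluster $c$ form a connected undirected graph of diameter $D_c$. The ball $\mathcal B(v,r)$ is the set of devices within $r$ hops of $v$. The consensus matrix $\mathbf V_c$ is symmetric and stochastic. It is positive on the diagonal and on the links, and zero elsewhere.

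### B. Machine Learning Task

Device $i$ has a loss $F_i:\mathbb R^M\to\mathbb R$. The goal is to find the minimizer $\mathbf w^*$ of $F=\frac1I\sum_iF_i$.

**Assumption 1.** $F$ is $\mu$-strongly convex and each $F_i$ is $\beta$-smooth, where $0<\mu\le\beta$.

**Assumption 2.** A device accesses its loss only through one stochastic gradient per time step, taken at a point of its choice. This gradient is unbiased, with mean squared error at most $\sigma^2$, where $\sigma>0$. Mini-batches are independent across devices and times.

A *problem* $\mathcal P$ consists of losses and oracles satisfying both assumptions. The gradient diversity of [1] is $\sup_{c,\mathbf w}\|\frac1{s_c}\sum_{i\in\mathcal S_c}\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|$. Our upper bounds do not restrict it. Our lower bounds hold under any positive bound on it.

### C. Two Timescale Protocols

Time is divided into intervals of $\tau$ steps. All parties know the network, the parameters above, and a public random seed that is independent of the mini-batches. Interval $k$ proceeds as follows.

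1. The seed selects a device $v_{c,k}$ uniformly and independently in each cluster. The server schedules $r_{c,k}$ D2D rounds in cluster $c$ and broadcasts a message.
2. Each device takes $\tau$ stochastic gradients. In each D2D round, neighbors exchange messages.
3. Each $v_{c,k}$ uploads a message, and the server outputs a model $\hat{\mathbf w}_k$.
4. Each device keeps one binary string. The rest of its state is erased.

Messages, computations and server memory are unrestricted. The devices in $\mathcal B(v_{c,k},r_{c,k})$ are *heard* in interval $k$. No other device can affect that interval's upload from cluster $c$.

**Definition 1 (Budgets).** A protocol has *D2D budget* $\Gamma\ge0$ if $\mathbb E\sum_{k\le K}r_{c,k}\le\Gamma K+C_0$ for all problems, $c$ and $K$, with a constant $C_0$. It has *memory budget* $b\ge0$ if every kept string has expected length at most $bM$, given the number of rounds its cluster has just used. The admissible strings form a prefix-free set, which may depend on the seed and the broadcasts.

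A register of $bM$ bits meets the memory budget. The override of TT-HF is the case $b=0$.

**Definition 2 (Convergence constant).** For a protocol $\mathcal A$, let
$$\nu(\mathcal A,\mathcal P)=\limsup_{K\to\infty}\frac{\tau}{\ln K}\sum_{k=1}^K\mathbb E[F(\hat{\mathbf w}_k)-F(\mathbf w^*)].$$
Let $\nu^*(\Gamma,b)=\inf_{\mathcal A}\sup_{\mathcal P}\nu(\mathcal A,\mathcal P)$, the infimum being over protocols within both budgets.

An error bound $\nu/(t+\alpha)$ at the times $t=k\tau$ implies $\nu(\mathcal A,\mathcal P)\le\nu$, so our lower bounds apply to every such guarantee. The benchmark is
$$\nu_0=\frac{\sigma^2}{2\mu I}.$$
By Lemmas 1 and 2 below, this is the optimal constant for a server that sees every gradient.

**Definition 3 (Coverage cost).** A *design* for cluster $c$ is a law $\pi$ on pairs $(v,r)\in\mathcal S_c\times\{0,\dots,D_c\}$ under which $v$ is uniform and $\mathbb E r\le\Gamma$. With $p_i(\pi)=\Pr_\pi[i\in\mathcal B(v,r)]$, define
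$$\chi_c(\Gamma)=\min_\pi\frac1{s_c}\sum_{i\in\mathcal S_c}\frac1{p_i(\pi)},\qquad \chi(\Gamma)=\sum_c\varrho_c\chi_c(\Gamma).\tag{1}$$

Each minimum is a convex program in at most $s_c^2$ variables. The following protocol is TT-HF with new step sizes and a new consensus schedule.

**Algorithm 1 (Retuned TT-HF).** *Input:* an integer $J$ and designs $\pi_c$ whose probabilities are multiples of $1/J$. In each epoch $e=1,2,\dots$:

1. Give cluster $c$ a list with $J\pi_c(v,r)$ copies of each pair $(v,r)$.
2. In each interval, with sampled device $v$, remove a pair $(v,r)$ from the list. If none remains, the cluster idles.
3. Each $i\in\mathcal B(v,r)$ takes $\tau$ SGD steps with step size
$$\eta_i=\frac{1}{\mu e\,\tau J\,s_c\,p_i(\pi_c)\,[\mathbf V_c^r]_{v,i}}.\tag{2}$$
The other devices use step size zero. The cluster then applies $\mathbf V_c$ for $r$ rounds.
4. The server averages the sampled models with weights $\varrho_c$ and overrides all local models.
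5. The epoch ends when all lists are empty.

## III. Convergence Limits of Two Timescale Protocols

### A. Bounding the Information That Reaches the Server

Fix weights $h_i>0$ with mean $\bar h$, and a closed ball $\Theta\subset\mathbb R^M$ of positive radius around the origin. For $\theta\in\Theta$, problem $\mathcal P_\theta$ has
$$F_i(\mathbf w)=\tfrac\mu2\|\mathbf w\|^2-h_i\theta^\top\mathbf w,\qquad \widehat{\mathbf g}_i^{(t)}=\mu\mathbf w-Y_i^{(t)},$$
with independent $Y_i^{(t)}\sim\mathcal N(h_i\theta,\sigma^2\mathbf I_M/M)$. Shrinking $\Theta$ makes the gradient diversity as small as desired.

The $\tau$ vectors $Y_i^{(t)}$ of interval $k$ are the *data* of device $i$ in that interval. Let $X_{i,k}$ be their sum, centered and scaled to be standard Gaussian. A *transcript* $\Pi_K$ is a function of the seed and the first $K$ intervals' data that determines $\hat{\mathbf w}_K$. Put
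$$Q_K=\mathbb E\Big\|\mathbb E\Big[\sum_{k\le K}\sum_ih_iX_{i,k}\,\Big|\,\Pi_K\Big]\Big\|^2 .$$

**Lemma 1.** If $Q_K\le MqK+O(1)$ uniformly on $\Theta$, then
$$\sup_{\theta\in\Theta}\nu(\mathcal A,\mathcal P_\theta)\ge\frac{\sigma^2\bar h^2}{2\mu q}.$$

The proof is in Appendix A. Taking $h_i=1$ and revealing all data gives $\nu^*\ge\nu_0$. The next result controls how much of a Gaussian sum can pass through a small memory. Entropy $\mathsf H$ is measured in nats.

**Proposition 1.** Let $U_1,\dots,U_m$ be independent, and let $X_j\sim\mathcal N(0,\mathbf I_M)$ be a function of $U_j$. Let $S_0$ be constant and let $S_j=f_j(S_{j-1},U_j)$ be discrete. Put $H=\sum_{j=1}^m\mathsf H(S_j)$ and $Q=\mathbb E\|\mathbb E[\sum_jX_j\mid S_m]\|^2$. For every integer $L\ge1$,
$$\sqrt Q\le\sqrt{\frac{2H}{\ln(L+1)}}+2\sqrt{(L-1)M}.\tag{3}$$
For $m=1$, one also has $Q\le2H$.

*Sketch of Proof:* The conditional expectations of the final estimate form a martingale whose $j$th value is a function of $S_j$. An input that affects the estimate must be detectable $\ell$ steps later, against only $\ell$ martingale increments. This costs information proportional to $1/\ell$, and these costs add (see Appendix B). ∎

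Thus retaining a fixed fraction $\varphi$ of the variance $mM$ takes $(\varphi/2-o(1))\log_2m$ bits per coordinate on average.

### B. Optimal Constant under a Complete Override

**Theorem 1.** For every network, all $M,\tau\ge1$ and every $\Gamma\ge0$,
$$\nu^*(\Gamma,0)=\chi(\Gamma)\,\nu_0 .$$
For each $\varepsilon>0$, Algorithm 1 with suitable inputs has $\nu(\mathcal A,\mathcal P)\le(1+\varepsilon)\chi\nu_0$ on every problem. Its last iterate satisfies
$$\limsup_{k\to\infty}\,k\tau\,\tfrac\mu2\mathbb E\|\hat{\mathbf w}_k-\mathbf w^*\|^2\le(1+\varepsilon)\chi\nu_0.$$

*Sketch of Proof:* For the lower bound, take $h_i=1/p_i^*$, where $p^*$ is optimal in (1). The optimality condition shows that no adaptive schedule gathers more information about $\theta$ than this design. For the upper bound, (2) cancels the consensus weights, so an epoch is one unbiased SGD step up to a second-order term (see Appendix D). ∎

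The optimal constant does not involve $\beta$, $\tau$, the gradient diversity or the spectrum of $\mathbf V_c$. The topology enters only through hop distances.

**Remark 1.** The rule in [1, Remark 1] sets the number of rounds from the current models of all devices. Suppose such a rule may read all data of the current interval at no cost. The lower bound then holds up to a factor $1-O(M^{-1/2})$, with the other parameters fixed (Appendix D). Hence no dimension-free guarantee can benefit.

**Remark 2.** If each interval may contain at most $\Gamma\in\mathbb N$ rounds, Theorem 1 holds with designs restricted to $r\le\Gamma$. The cost of cluster $c$ becomes $\sum_{i\in\mathcal S_c}1/|\mathcal B(i,\Gamma)|$. If the server may choose the sampled devices, the theorem holds without the uniformity constraint, and the server simply reads each list in order. The proofs are otherwise unchanged.

### C. Optimal Constant with Device Memory

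**Theorem 2.** Let all clusters have size $s$, and put $n=\min\{s,1/\Gamma\}$. For every integer $L\ge1$,
$$\nu^*(\Gamma,b)\ge\nu_0\left(\sqrt{\frac{2b}{\log_2(L+1)}}+\sqrt{\frac{8L}n}\right)^{-2}.\tag{4}$$
If $n\to\infty$ with $b$ bounded away from zero, then, uniformly over connected cluster graphs,
$$\nu^*(\Gamma,b)=(1+o(1))\,\nu_0\max\Big\{1,\frac{\log_2n}{2b}\Big\}.\tag{5}$$

*Sketch of Proof:* A device typically waits about $n$ intervals between communications, and Proposition 1 applies to each wait. For the upper bound, devices accumulate a random subset of coordinates at about $\frac12\log_2n$ bits each. When D2D rounds are available, older sums move into registers shared by ever larger groups (see Appendix E). ∎

With no D2D links, the override costs a factor of exactly $s$. One bit per parameter lowers this to about $\frac12\log_2s$. To leading order, $\frac12\log_2s$ bits per parameter are necessary and sufficient to match complete consensus in every interval.

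When consensus is frequent and memory is scarce, the topology matters again.

**Theorem 3.** Let every cluster be a $d$-dimensional torus with $s$ devices and side length a power of two. For $\Gamma\ge1$ and $b\ge0$, up to factors depending only on $d$,
$$\nu^*(\Gamma,b)\asymp\nu_0\max\Big\{1,\frac{\min\{s,1/b\}^{1/d}}{\Gamma}\Big\}.$$

*Sketch of Proof:* In $r$ rounds, about $r^d$ devices can pool their memory. A block of order $1/b$ devices can store its gradient sum, and a coloring argument shows that smaller blocks lose a proportional share (see Appendix F). ∎

Memory therefore shrinks the effective cluster size from $s$ to $1/b$. On tori, fewer than $M/s$ bits per device do not change the order of the constant.

## IV. Evaluation on Standard Topologies

This section is analytical. We take $b=0$ and identical clusters of size $s$ and diameter $D$.

**Proposition 2.**

(i) On every graph, using either $0$ or $D$ rounds in each interval gives
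$$\chi\le\Big(\tfrac1s+\big(1-\tfrac1s\big)\min\{1,\Gamma/D\}\Big)^{-1}\le\max\{1,D/\Gamma\}.$$
Moreover, $\chi=1$ if and only if $\Gamma$ is at least the average eccentricity.

(ii) On a vertex-transitive graph, $\chi=s/\bar B(\Gamma)$, where $\bar B$ is the least concave majorant of $r\mapsto|\mathcal B(v,r)|$. The first bound in (i) is then tight within a factor of 3.

(iii) TT-HF started at zero, with common deterministic step sizes and a fixed schedule of at most $\Gamma\in\mathbb N$ rounds per interval, has worst-case constant at least $\nu_0\operatorname{tr}\mathbf V^{2\Gamma}$.

The proof is in Appendix G. For integers $1\le\Gamma<D$, the optimal factors over $\nu_0$ are:

| Cluster graph | At most $\Gamma$ rounds per interval | $\Gamma$ rounds on average |
|---|---|---|
| Ring | $s/(2\Gamma+1)$ | $s/(2\Gamma+1)$ |
| Two-dimensional torus | $\asymp s/\Gamma^2$ | $\asymp\sqrt s/\Gamma$ |
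| Hypercube | $s/\sum_{j\le\Gamma}\binom Dj$ | $\asymp(\log s)/\Gamma$ |

**Gain from aperiodic consensus:** On a hypercube with 1024 devices, one round per interval gives the factor $1024/11\approx93$. Six rounds in one interval out of six use the same budget and give the optimum, about $7.2$.

**Gain from retuning:** On a ring with weights $1/3$, $\operatorname{tr}\mathbf V^{2\Gamma}$ is at least of order $s/\sqrt\Gamma$. Under (iii), a constant of order $\nu_0$ thus needs order $s^2$ rounds per interval. Algorithm 1 needs only $\lfloor s/2\rfloor$.

## V. Conclusion

We found the exact optimal constant under the override, and showed that TT-HF needs only new step sizes and a new schedule to approach it. We also found how much device memory can replace consensus.

The results are asymptotic in time, and the transients of our protocols can be long. They concern stochastic gradient oracles, so they do not cover variance reduction on finite datasets. The protocols with memory use long messages. For $\Gamma\ge1$ and $b>0$, we determine only the order of the constant, and only on tori.

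## Appendix A: Proof of Lemma 1

Put $\hat\theta_k=\mu\hat{\mathbf w}_k/\bar h$. The expected excess loss is
$$\mathcal R_k(\theta)=\frac{\bar h^2}{2\mu}\mathbb E_\theta\|\hat\theta_k-\theta\|^2.$$
It is lower semicontinuous in $\theta$ by Fatou's lemma, since the density of the data is continuous in $\theta$.

Suppose $\nu(\mathcal A,\mathcal P_\theta)<\nu'$ throughout $\Theta$. The closed sets
$$\Big\{\theta\in\Theta:\ \tau\sum_{k\le K}\mathcal R_k(\theta)\le\nu'\ln K\text{ for all }K\ge K_0\Big\},\qquad K_0=2,3,\dots,$$
cover $\Theta$. By Baire's theorem, one of them contains an open ball. Draw $\theta$ from a smooth density $\psi$ with compact support in that ball and with $\mathcal I_0=\mathbb E\|\nabla\ln\psi\|^2<\infty$. We may assume $\hat\theta_k\in\Theta$, since projection only reduces the error.

The score of the first $k$ intervals' data is $T=\frac{\sqrt{M\tau}}\sigma\sum_{l\le k}\sum_ih_iX_{i,l}$. Integration by parts in $\theta$ gives
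$$\mathbb E\big[(\hat\theta_k-\theta)^\top(\nabla\ln\psi(\theta)+T)\big]=M.$$
Here $T$ can be replaced by $\mathbb E[T\mid\theta,\Pi_k]$, which has mean zero given $\theta$. The Cauchy–Schwarz inequality yields
$$\mathbb E\|\hat\theta_k-\theta\|^2\ge\frac{M^2}{\mathcal I_0+M\tau\,\mathbb E_\psi Q_k/\sigma^2}\ge\frac{\sigma^2}{\tau qk+O(1)}.$$
Summing over $k$ gives $\nu'\ge\sigma^2\bar h^2/(2\mu q)$. ∎

## Appendix B: Proof of Proposition 1

Let $\Phi=\mathbb E[\sum_jX_j\mid S_m]$ and $Z_j=\mathbb E[\Phi\mid U_1,\dots,U_j]$. Then $Z_0=0$. Each $Z_j$ is a function of $S_j$, because later inputs are independent of earlier ones. Put
$$a_i=\mathbb E[\Phi^\top X_i],\qquad q_l=\mathbb E\|Z_l-Z_{l-1}\|^2,$$
so that $\sum_ia_i=\sum_lq_l=Q$.

Fix $i\le j$ and let $W=Z_j-Z_{i-1}$. Then $\mathbb E[W^\top X_i]=a_i$ and $\mathbb E\|W\|^2=\sum_{l=i}^jq_l$. Given $U_{<i}$, the vector $W$ is a function of $S_j$, and $X_i$ is standard Gaussian. Hence $\exp(xW^\top X_i-x^2\|W\|^2/2)$ has mean one under the product of the conditional laws of $S_j$ and $U_i$, for every real $x$. The Donsker–Varadhan inequality bounds the mutual information:
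$$\mathsf I(S_j;U_i\mid U_{<i})\ge xa_i-\frac{x^2}2\sum_{l=i}^jq_l.\tag{6}$$

By the chain rule, $H=\sum_{i\le j}\mathsf I(S_j;U_i\mid U_{<i})$. Keep only the pairs with $i\le m-L+1$ and $\ell:=j-i+1\le L$, and apply (6) with $x=1/\ell$. Each index $l$ lies in at most $\ell$ windows of length $\ell$. With $\Lambda=\sum_{\ell\le L}1/\ell\ge\ln(L+1)$, we obtain
$$H\ge\Lambda\Big(\sum_{i\le m-L+1}a_i-\frac Q2\Big).$$
At most $L-1$ of the $a_i$ are omitted. By Cauchy–Schwarz, their sum is at most $\sqrt{(L-1)MQ}$. Therefore
$$Q-2\sqrt{(L-1)MQ}\le2H/\Lambda.$$
This implies (3). For $L=1$ it reads $Q\le2H$. ∎

## Appendix C: A Perturbed SGD Recursion

**Lemma 2.** Let $\mathbf x_{e+1}=\mathbf x_e-\frac1{\mu e}(\nabla F(\mathbf x_e)+\xi_e+\rho_e)$ for $e\ge1$, with $\mathbf x_1$ fixed. Put $u_e=\mathbb E\|\mathbf x_e-\mathbf w^*\|^2$ and $f_e=\mathbb E[F(\mathbf x_e)-F(\mathbf w^*)]$. Suppose
$$\mathbb E[\xi_e\mid\mathbf x_e]=0,\qquad\mathbb E\|\xi_e\|^2\le\varsigma^2,\qquad\mathbb E\|\rho_e\|^2\le C(1+u_e)/e^2.$$
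Then
$$\sum_{e\le E}f_e\le\frac{\varsigma^2}{2\mu}\ln E+O(1),\qquad u_e\le\frac{\varsigma^2}{\mu^2e}+O(e^{-3/2}).$$
The implied constants depend only on $\mu,\beta,\varsigma,C$ and $u_1$.

*Proof.* Strong convexity gives $\mathbb E[\nabla F(\mathbf x_e)^\top(\mathbf x_e-\mathbf w^*)]\ge f_e+\mu u_e/2$. Expanding the square and using smoothness,
$$u_{e+1}\le\Big(1-\frac1e\Big)u_e-\frac{2f_e}{\mu e}+\frac{\varsigma^2}{\mu^2e^2}+\frac{C'}{e^2}\Big(u_e+\sqrt{u_e}+\frac1e\Big).\tag{7}$$
Since $f_e\ge\mu u_e/2$, for large $e$ we have $u_{e+1}\le(1-\frac3{2e})u_e+O(e^{-2})$. Thus $u_e=O(1/e)$, and the last term of (7) is $O(e^{-5/2})$.

Multiplying (7) by $e$ and telescoping proves the first claim. Substituting $f_e\ge\mu u_e/2$, multiplying by $e(e-1)$ and telescoping proves the second. ∎

Our protocols run in epochs, with iterate $\mathbf x_e$ at the start of epoch $e$. The epoch lengths $\ell_e$, counted in intervals, are i.i.d., and $\ell_e$ is independent of $\mathbf x_e$. The first $K$ intervals lie within the first $K$ epochs. A protocol that outputs $\mathbf x_e$ during epoch $e$ therefore has
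$$\nu(\mathcal A,\mathcal P)\le\tau\,\mathbb E[\ell_1]\,\varsigma^2/(2\mu).\tag{8}$$

## Appendix D: Proof of Theorem 1 and Remark 1

**(Part I) Lower bound.** The vectors $(p_i)_i$ arising from designs form a compact convex set. Let $p^*$ minimize $\sum_i1/p_i$ on it, and put $h_i=1/p_i^*$, so that $\bar h=\chi$. First-order optimality gives
$$\sum_ih_i^2p_i\le\sum_ih_i=I\chi\qquad\text{for every feasible }p.\tag{9}$$

Let $\mathcal H_k$ be the set of devices heard in interval $k$. Let $\Pi_K$ contain the seed and the interval-$k$ data of $\mathcal H_k$, for all $k\le K$. Since $b=0$, it determines all uploads and broadcasts. The set $\mathcal H_k$ is determined by $\Pi_{k-1}$, and unheard data affect nothing that is revealed later. Hence
$$\mathbb E[X_{i,k}\mid\Pi_K]=\mathbb 1\{i\in\mathcal H_k\}X_{i,k}.$$
These terms are orthogonal, so
$$Q_K=M\sum_{k\le K}\sum_ih_i^2\Pr[i\in\mathcal H_k].$$

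Average the laws of $(v_{c,k},\min\{r_{c,k},D_c\})$ over $k\le K$. The result has uniform $v$ and $\mathbb Er\le\Gamma+C_0/K$. Moving mass at most $C_0/K$ from $r\ge1$ to $r=0$ makes it a design. By (9), $Q_K\le MI\chi K+O(1)$. Lemma 1 gives $\nu^*\ge\chi\nu_0$.

**(Part II) Upper bound.** Let $J$ be a multiple of every $s_c$. In an optimal design, round each probability with $r\ge1$ down to a multiple of $1/J$, and move the remainder to $(v,0)$. The resulting $p_i$ tend to $p_i^*$ as $J\to\infty$. An epoch lasts at least $J$ intervals and uses at most $J\Gamma$ rounds per cluster, so the budget holds.

Condition on all sampled devices, which fixes the schedule. A step of device $i$ enters the global model with weight $\varrho_c[\mathbf V_c^r]_{v,i}$, which is positive on $\mathcal B(v,r)$. Device $i$ takes exactly $\tau Jp_i$ nonzero steps per epoch. By (2),
$$\mathbf x_{e+1}=\mathbf x_e-\frac1{\mu e}\cdot\frac1I\sum_i\frac1{\tau Jp_i}\sum_t\widehat{\mathbf g}_i^{(t)},$$
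where $t$ ranges over those steps. The noise part $\xi_e$ of the double sum is conditionally centered, with second moment at most
$$\varsigma^2=\frac{\sigma^2}{I^2\tau J}\sum_i\frac1{p_i}.$$

Let $\Delta$ be the largest current distance from a local model to $\mathbf x_e$. Consensus and aggregation do not increase $\Delta$. An SGD iteration increases it by at most
$$\frac Ce\Big(1+\|\mathbf x_e-\mathbf w^*\|+\Delta+\max_i\|\mathbf n_i\|\Big),$$
where $\mathbf n_i$ is the gradient noise and $C$ does not depend on the sampling. An epoch has at most $NJ\tau$ iterations with a nonzero step. So $\mathbb E\Delta^2=O((1+u_e)/e^2)$ throughout the epoch. By smoothness, the same bound holds for the second moment of the error $\rho_e$ caused by evaluating gradients away from $\mathbf x_e$.

Lemma 2 now applies, uniformly over the sampling. Within epoch $e$, the expected loss of the global model exceeds that of $\mathbf x_e$ by $O(e^{-3/2})$. This is summable, so (8) still holds.

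The time to exhaust the pairs of one device has mean $J$ and variance at most $Js_c$. Hence $\mathbb E\ell_1\le J+I\sqrt J$, and the right side of (8) tends to $\chi\nu_0$ as $J\to\infty$.

For the last iterate, let $e(k)$ be the epoch containing interval $k$. Then $k/e(k)\to\mathbb E\ell_1$ almost surely. This ratio is dominated by $\sup_e\frac1e\sum_{j\le e}\ell_j$, which is integrable by Doob's inequality for reverse martingales. The second claim of Lemma 2 completes the proof. ∎

**(Part III) Remark 1.** Add to the transcript the list $G_k$ of round counts after each step in each cluster. Unary coding gives $\sum_{k\le K}\mathsf H(G_k)=O(K)$. Condition on $\Pi_{k-1}$, and write $X_A=\sum_{i\in A}h_iX_{i,k}$ for a set $A$ of devices. Interval $k$ now contributes the martingale difference $X_{\mathcal H_k}+\mathbb E[X_{\mathcal H_k^c}\mid\Pi_k]$.

For each of the $2^I$ sets $A$, the variable $\|X_A\|^2$ has mean $M\sum_{i\in A}h_i^2$ and standard deviation $O(\sqrt M)$. Thus
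$$\mathbb E\|X_{\mathcal H_k}\|^2\le M\,\mathbb E\sum_{i\in\mathcal H_k}h_i^2+O(\sqrt M).$$
On the event $\mathcal H_k=A$, the other term equals $\mathbb E[X_{A^c}\mid G_k,\text{data of }A]$. Its second moment is $O(\mathsf H(G_k))$, by Proposition 1 with $m=1$ applied given the data of $A$.

Sum over $A$ and $k$, and use (9) and Minkowski's inequality. Lemma 1 then applies with $q=I\chi+O(M^{-1/2})$. ∎

## Appendix E: Proof of Theorem 2

**(Part I) Lower bound.** Take $h_i=1$. A device is *exposed* in an interval if it is sampled or if its cluster uses any D2D round. A *run* is a maximal sequence of consecutive intervals, among the first $K$, in which a given device is not exposed. The expected number of exposures is at most
$$NK+I\Gamma K+O(1)\le2IK/n+O(1).$$
The number of runs exceeds the number of exposures by at most $I$.

The transcript starts with the seed. In each interval it reveals, one item at a time, the string with which each exposed device entered and that device's data. After interval $K$ it reveals all remaining strings. It determines every upload and broadcast, and the string with which each run starts.

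A device sends nothing during a run. So just before the run's final string is revealed, its length and update maps are known, while its data still have their original law. Everything revealed later depends on these data only through that string.

The conditional expectation defining $Q_K$ is therefore a sum of martingale differences. Each exposure contributes a standard Gaussian vector. Each run contributes a term to which Proposition 1 applies conditionally.

The entropy of a string from a prefix-free set is at most $\ln2$ times its expected length. The conditional entropies over all runs thus have expected sum at most $IKbM\ln2$. Combining (3) over runs by Minkowski's inequality gives
$$Q_K\le IKM\left[\frac2n+\left(\sqrt{\frac{2b}{\log_2(L+1)}}+\sqrt{\frac{8(L-1)}n}\right)^2\right]+O(1).$$
The bracket is at most $\big(\sqrt{2b/\log_2(L+1)}+\sqrt{8L/n}\big)^2$, so Lemma 1 gives (4). Taking $L=\lceil n/\ln^2n\rceil$ and using $\nu^*\ge\nu_0$ proves the lower half of (5).

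**(Part II) Storage.** Suppose $\mathbf y\in\mathbb Z^M$ has $\mathbb E\|\mathbf y\|^2\le MR^2$, where $R\ge1$. Write each coordinate as a sign, its $\lceil\log_2R\rceil$ lowest bits, and the remaining quotient in unary. This prefix code has expected total length at most
$$M(\log_2R+4).\tag{10}$$
If each coordinate is kept with probability $\varphi$, independently of $\mathbf y$, the bound is multiplied by $\varphi$.

**Lemma 3 (Pooling).** Suppose a cluster has nested partitions at levels $0,\dots,j^*$, the last being the whole cluster. Suppose each level-$j$ group has at least $2^jg$ members, has hop diameter at most $2^jD_0$, and contains at most $A^j$ level-0 groups. Every $n_0\ge2D_0/\Gamma$ intervals, let each level-0 group form a *deposit* $\mathbf y\in\mathbb Z^M$ from its members' current states, with $\mathbb E\|\mathbf y\|^2\le MR^2$ and $R\ge1$.

Then the sum of all deposits can reach the server every $4^{j^*}n_0$ intervals, within D2D budget $\Gamma$. The expected memory used per device is at most $M(2\log_2(AR)+16)/g$.

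*Proof.* Each group keeps an integer vector, whose coordinates the seed assigns uniformly to its members. Every $4^jn_0$ intervals, each level-$j$ group exchanges all its information in $2^jD_0$ rounds, with lower levels going first. At level 0, it adds the new deposit to its vector. At higher levels, it adds its subgroups' vectors and clears them. The top vector is uploaded and cleared.

The average number of rounds is at most $\sum_j2^jD_0/(4^jn_0)\le\Gamma$. A level-$j$ vector is a sum of at most $A^j4^{j+1}$ deposits. By (10) and the triangle inequality, the memory per device is at most
$$\sum_{j\ge0}\frac{M\big(\log_2(A^j4^{j+1}R)+4\big)}{2^jg}=\frac{M(2\log_2(AR)+16)}g.\qquad∎$$

**(Part III) Epochs.** During epoch $e$, the server holds $\mathbf x_e$ fixed and all gradients are taken there. Let $\bar{\mathbf g}_{i,k}$ be the mean gradient of device $i$ in interval $k$.

The server first waits until every device has been sampled $J_0$ times. It sets $\mathbf m_i$ to the average of the first $J_0$ uploaded vectors $\bar{\mathbf g}_{i,k}$, and includes all $\mathbf m_i$ in the epoch's remaining broadcasts. It then runs $J$ collection intervals, waits for outstanding sums, and takes the step of Lemma 2 with $\rho_e=0$.

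The expected waiting time is bounded independently of $J$. Suppose the resulting estimate of $\nabla F(\mathbf x_e)$ is conditionally unbiased, with mean squared error at most $\varkappa\sigma^2/(I\tau J)$. Letting $J\to\infty$ in (8) then gives $\nu^*\le\varkappa\nu_0$.

**(Part IV) Upper bound.** Put $\varepsilon=1/\ln n$ and $g=\lceil\ln^2n\rceil$, with $n$ large. In each collection interval, device $i$ updates an accumulator by
$$\mathbf z\leftarrow\operatorname{round}(\mathbf z+\bar{\mathbf g}_{i,k}-\mathbf m_i).$$
The rounding is unbiased and coordinatewise, as in [15], to the grid of spacing $\Delta=\sigma\sqrt{\varepsilon/(\tau M)}$. It adds variance at most $\varepsilon\sigma^2/\tau$. The device stores only $\mathbf P\mathbf z$, where the projection $\mathbf P$ keeps each coordinate with probability $\varphi$. At certain times it hands over $\mathbf P\mathbf z$, resets $\mathbf z$ to zero, and draws a new $\mathbf P$ from the seed:

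- If $n=s$, it hands over to the server whenever it is sampled, and no D2D rounds are used. Put $\bar n=s$.
- If $n<s$, it hands over to its level-0 group every $\bar n=\lceil12g/\Gamma\rceil$ intervals.

In both cases $\bar n=n^{1+o(1)}$. At any fixed time, the number $m$ of intervals in an accumulator satisfies $\mathbb Em\le\bar n$ and $\mathbb Em^2\le2\bar n^2$. Given the sampling,
$$\mathbb E\|\mathbf z\|^2\le\frac{\sigma^2}\tau\Big((1+\varepsilon)m+\frac{m^2}{J_0}\Big).\tag{11}$$
Choose $J_0=\lceil2\bar n/\varepsilon\rceil$. Then $\mathbb E\|\mathbf z/\Delta\|^2\le MR^2$ with $R^2=3\bar n/\varepsilon$. By (10), the accumulator takes at most $\varphi M(\frac12+o(1))\log_2n$ bits in expectation.

In the second case we also need the groups. The cube of a connected graph has a Hamiltonian path [16], so a cluster can be ordered with consecutive devices at most three hops apart. Halve this ordering $j^*=\lfloor\log_2(s/g)\rfloor$ times. The level-$j$ groups then have between $2^jg$ and $2^{j+1}g$ members.

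Apply Lemma 3 with $A=2$, $D_0=6g$, $n_0=\bar n$, and $2gR$ in place of $R$, taking $J$ to be a multiple of $4^{j^*}n_0$. Pooling adds only $o(M)$ bits. The memory budget is therefore met with
$$\varphi=(1-o(1))\min\{1,2b/\log_2n\}.$$

The server uses the estimate
$$\frac1I\sum_i\mathbf m_i+\frac1{\varphi IJ}\sum_{\text{hand-overs}}\mathbf P\mathbf z.$$
Without the coordinate sampling, the $\mathbf m_i$ cancel. The error is then the average gradient and rounding noise, which is centered and has second moment at most $(1+\varepsilon)\sigma^2/(I\tau J)$. The coordinate sampling is unbiased and adds $(1/\varphi-1)(IJ)^{-2}\,\mathbb E\sum\|\mathbf z\|^2$.

The hand-overs of one device satisfy $\sum m=J$. They also satisfy $\mathbb E\sum m^2\le2\bar nJ$, because $m^2\le2(1+\dots+m)$. By (11), $\mathbb E\sum\|\mathbf z\|^2\le(1+2\varepsilon)IJ\sigma^2/\tau$. Thus Part III applies with $\varkappa=(1+2\varepsilon)/\varphi$, which proves (5). ∎

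## Appendix F: Proof of Theorem 3

**(Part I) Lower bound.** Take $h_i=1$. Let the transcript contain the seed and, for each interval, the data of the heard devices and every kept string. Later intervals depend on earlier data only through it. Within an interval, clusters are conditionally independent. So $Q_K$ is a sum of one term for each interval and cluster.

Fix one such term and condition on the earlier transcript. Let $r$ be the number of rounds, and let $B$ be the expected total length of the cluster's new strings. The term is at most $sM$.

Let $a$ be the least power of two with $a\ge\max\{1,2r\}$, so that $a\le4r+1$. If $a<s^{1/d}$, tile the torus by cubes of side $a$, and give them $2^d$ colors according to the parities of their positions. A ball of radius $r$ meets at most one cube of each color.

Fix a color and consider the sum of $X_{i,k}$ over its cubes. Revealing all data outside these cubes can only increase the second moment of its conditional expectation. Each new string then depends on at most one cube, so the cubes contribute independently.

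Reveal in full the cube that meets the heard ball, if there is one. It contributes $a^dM$. By Proposition 1 with $m=1$, each other cube contributes at most $2a^d$ times the entropy of the strings that depend on it. The color therefore contributes at most $a^d(2B+M)$. The triangle inequality over colors bounds the whole term by $4^da^d(2B+M)$.

In all cases the term is at most $\min\{sM,\,4^d(4r+1)^d(2B+M)\}$. Since $\mathbb E[B\mid r]\le sbM$, concavity bounds its expectation given $r$ by
$$sM\min\{1,\,4^d(4r+1)^d(2b+1/s)\}\le4sM(4r+1)(2b+1/s)^{1/d}.$$
For $\Gamma\ge1$, Lemma 1 applies with $q=20I\Gamma(2b+1/s)^{1/d}$. Together with $\nu^*\ge\nu_0$, this is the claimed lower bound.

**(Part II) Upper bound.** We may assume $b\le1$. Let $a$ now be the least power of two with $a^d\ge(2d+18)/b$. If $b=0$ or $a\ge s^{1/d}$, then $\min\{s,1/b\}\asymp s$. Theorem 1 and Proposition 2(i) then suffice, since $D\le ds^{1/d}$.

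Otherwise, use the epochs of Appendix E with $J_0=1$. Take the cubes of side $2^ja$ as level-$j$ groups. Every $n_0=\lceil2da/\Gamma\rceil$ intervals, each smallest cube computes $\sum_i(\bar{\mathbf g}_{i,k}-\mathbf m_i)$ over its members, for the current interval only. It rounds this sum without bias to the grid of spacing $\sigma\sqrt{a^d/(\tau M)}$ and deposits the resulting integer vector $\mathbf y$.

The gradient noise, the error in the $\mathbf m_i$, and the rounding are uncorrelated. Each has second moment at most $a^d\sigma^2/\tau$, so $\mathbb E\|\mathbf y\|^2\le3M$. Lemma 3 with $g=a^d$, $A=2^d$, $D_0=da$ and $R=\sqrt3$ shows that both budgets hold.

The server converts the total back from grid units, multiplies it by $n_0/(IJ)$, and adds $\frac1I\sum_i\mathbf m_i$. The $\mathbf m_i$ cancel. The estimate is unbiased, with mean squared error at most $2n_0\sigma^2/(I\tau J)$. Hence $\nu^*\le2n_0\nu_0$, which has the claimed order. ∎

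## Appendix G: Proof of Proposition 2

(i) Take $r=D$ with probability $\min\{1,\Gamma/D\}$ and $r=0$ otherwise, independently of $v$. This gives the bound. Also, $\chi=1$ exactly when some design has every $p_i=1$. This means that $r$ is almost surely at least the eccentricity of $v$.

(ii) Every design satisfies $\sum_ip_i=\mathbb E|\mathcal B(v,r)|\le\bar B(\Gamma)$. The inequality between arithmetic and harmonic means gives $\chi\ge s/\bar B(\Gamma)$. Equality holds when $r$ is independent of $v$ and has a law attaining $\bar B(\Gamma)$.

Along a diametral geodesic there are at least $(D+1)/(2r+1)$ disjoint balls of radius $r$, all of the same size. Hence $|\mathcal B(v,r)|\le3(1+(s-1)r/D)$ for $0\le r\le D$. The right side is linear in $r$, so it also bounds $\bar B$.

(iii) Use $\mathcal P_\theta$ with $h_i=1$ and $\theta\ne0$. The weight of $Y_i^{(t)}$ in $\hat{\mathbf w}_K$ is $a_t\varrho_c[\mathbf V^{r(t)}]_{v,i}$. Here $a_t=\eta_t\prod_{t<u\le K\tau}(1-\mu\eta_u)$, the device $v$ is the one sampled in that interval, and $r(t)\le\Gamma$ counts the rounds remaining in it.

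The trace $\operatorname{tr}\mathbf V^{2r}$ is nonincreasing in $r$. With $A=\sum_ta_t$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\hat{\mathbf w}_K-\mathbf w^*\|^2\ge(1-\mu A)^2\|\mathbf w^*\|^2+\frac{A^2\sigma^2\operatorname{tr}\mathbf V^{2\Gamma}}{IK\tau}.$$
The minimum over $A$ is $(1-o(1))\,\sigma^2\operatorname{tr}\mathbf V^{2\Gamma}/(\mu^2IK\tau)$. Multiplying by $\mu/2$ and summing over $K$ proves the claim. ∎
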